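# Cutoff for Metropolis-within-Gibbs schemes in high-dimensional hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading-order mixing time of deterministic-scan Metropolis-within-Gibbs samplers for non-conjugate hierarchical models with $J$ groups, without a warm start. Suppose that the hyperparameters range over a compact set, on which the limiting marginal likelihood has a single, non-degenerate stationary point. We prove that the worst-case total variation distance falls from one to zero after $(1+o(1))\log J/\log(1/\max\{r,\rho^2\})$ iterations. Here $r$ is the largest rejection probability of the local updates, and $\rho$ is given by an explicit matrix inequality involving the observed information. We also obtain the convergence rate from warm starts and the limiting integrated autocorrelation time of the hyperparameters. Together these give the exact asymptotic loss relative to the Gibbs sampler. All assumptions are verified for the hierarchical logistic model with unknown mean and precision, sampled with random walk updates.

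## 1 Introduction

Metropolis-within-Gibbs (MwG) samplers are a standard way to fit hierarchical models that are not conditionally conjugate. Each iteration draws the hyperparameters from their full conditional and then makes one Metropolis step in every group. Two questions determine the cost of the method: how long it must run from an uninformed starting point, and how much it loses against the exact Gibbs sampler (GS).

Ascolani, Roberts and Zanella [2] proved that the number of iterations needed from a warm start stays bounded as the number of groups grows. They also bounded the loss against GS in terms of the worst conductance of the conditional updates. Their constants are not explicit, and their implementable start requires the maximum marginal likelihood estimator.

Here we answer both questions exactly, to leading order. The sampler has a cutoff, and its location is set by the slower of two mechanisms. Every group must accept at least one move, and the empirical distribution of the groups must relax to the scale of its stationary fluctuations.

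### 1.1 Motivating example: the hierarchical logistic model

The running example of [2] is

$$
Y_j\mid\theta_j\sim \mathrm{Binomial}\Big(m,\frac{e^{\theta_j}}{1+e^{\theta_j}}\Big),\qquad \theta_j\mid\mu,\tau\overset{\text{iid}}{\sim}N(\mu,\tau^{-1}),\qquad(\mu,\tau)\sim p_0,\tag{1}
$$

for $j=1,\dots,J$. Its posterior is not log-concave. The exact GS reduces to a chain of fixed dimension through sufficient statistics [3]. MwG has no such reduction, since a Metropolis step depends on the current value of $\theta_j$.

The simulations in [2] show integrated autocorrelation times that stay roughly constant in $J$, for both GS and MwG. We compute their limits for the hyperparameters. We also find the mixing time over a set of starting points that includes, for instance, $\theta_1=\dots=\theta_J=0$. Both results hold for every $m\ge2$ and every random walk step size, with $p_0$ restricted to a large box (Corollary 1).

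### 1.2 Objective and structure of the paper

The main result is the cutoff theorem (Theorem 2). Two further results accompany it. Theorem 1 is a non-asymptotic spectral bound for general two-block schemes, expressed through the action of the conditional kernel on the score. Theorem 3 describes the sampler near stationarity.

Section 2 fixes notation and Section 3 contains the general bound. Section 4 treats hierarchical models, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

### 1.3 Related literature

The closest works are [2], on random-scan MwG, and [3], on exact GS. Both combine posterior asymptotics with warm starts or specially constructed starts. Bounds from other starts are known for GS in conjugate normal models [21, 25]. The link between the rate of GS and the fraction of missing information of the EM algorithm [6] is classical; see [22].

General comparisons between MwG and GS multiply the spectral gap of GS by the worst conditional gap [1, 19]. Recent work extends such comparisons to weak Poincaré inequalities [7] and to deterministic scans with many blocks [15], and sharpens the bounds for log-concave targets [23]. A spectral gap alone gives a burn-in of order $J$ from a start whose density is exponentially large in $J$, and it does not identify the mixing time.

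Cutoff is known for independent products of chains [4] and for the mean-field Ising model [16]. Jonasson [12] recently proved it for a class of mean-field chains with finite-dimensional projections and small increments, including Gibbs samplers for some mixture models. The chain studied here has no such projection. Its coordinates also share a common random input, and its transition kernel has singular components.

The proofs use several existing ideas: the two-scale variance decomposition [8], the free energy of Neal and Hinton [18], dominating processes from perfect simulation [14], and lower bounds through approximate eigenfunctions [24]. Exposing the coordinates that still remember the initial state is in the spirit of information percolation [17].

## 2 Mixing times and cutoff

For a $\pi$-invariant kernel $P$ and a set $\mathcal X_0$ of starting points, let

$$
t_{mix}(P,\epsilon,\mathcal X_0)=\inf\Big\{t:\sup_{x\in\mathcal X_0}\|P^t(x,\cdot)-\pi\|_{TV}<\epsilon\Big\}.
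$$

We write $t_{mix}(P,\epsilon,M)$ when the supremum is instead over $M$-warm starts, that is, over laws $\nu\le M\pi$. A sequence of chains has a **cutoff** if its mixing times for all $\epsilon\in(0,1)$ are asymptotically equivalent.

If $P$ is reversible, $\|P\|$ is its norm on the space $L^2_0(\pi)$ of square-integrable functions with mean zero. For a signed measure $e$ and a function $W\ge1$, put $\|e\|_W=\int W\,d|e|$. The integrated autocorrelation time of $\varphi$ along a stationary chain $(X_t)$ is

$$
\mathrm{IAT}(\varphi)=1+2\sum_{t\ge1}\mathrm{Corr}(\varphi(X_0),\varphi(X_t)).
$$

## 3 Two-block coordinate-wise MCMC

Let $\pi(d\psi,d\theta)$ be a target with $\psi\in\mathbb R^D$, and write $\pi^\psi=\pi(d\theta\mid\psi)$. Given $\pi^\psi$-reversible kernels $P^\psi$, consider the scheme that draws $\psi$ exactly and then moves $\theta$ with $P^\psi$. Its $\theta$-component is a reversible chain with kernel

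$$
K(\theta,\cdot)=\int P^\psi(\theta,\cdot)\,\pi(d\psi\mid\theta).\tag{2}
$$

Assume that $\pi^\psi$ has a score $\mathsf s_\psi$ with coordinates in $L_0^2(\pi^\psi)$. By this we mean that, for bounded $\varphi$, the function $F(\psi)=\pi^\psi(\varphi)$ is continuously differentiable and $\nabla F(\psi)=\pi^\psi(\varphi\,\mathsf s_\psi)$.

**Theorem 1.** *Let $H$ be a positive definite matrix such that $\mathrm{Var}_\pi(F)\le\pi(\nabla F^\top H^{-1}\nabla F)$ for all such $F$. If $\sup_\psi\|P^\psi\|<z<1$ and*

$$
(1-z)\,\pi^\psi\big(\mathsf s_\psi\,(z-P^\psi)^{-1}\mathsf s_\psi^\top\big)\preceq H\qquad\text{for all }\psi,\tag{3}
$$

*then $\|K\|\le z$.*

**Remark 1.** The dependence between the blocks enters (3) only through the $D$ coordinates of the score. Slow modes of $P^\psi$ that are orthogonal to the score are not slowed down further. For hierarchical models, (3) gives the exact asymptotic rate.

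## 4 High-dimensional hierarchical models

We consider the model

$$
Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad\theta_j\mid\psi\overset{\text{iid}}{\sim}p(\theta\mid\psi)=h(\theta)e^{\psi^\top T(\theta)-A(\psi)},\qquad\psi\sim p_0,\tag{4}
$$

where $\theta_j\in\mathbb R^\ell$, the functions $f$ and $h$ are positive, and the exponential family is minimal. The prior is supported on a compact convex set $\Psi\subset\mathbb R^D$, contained in the interior of the natural parameter space. Its density $p_0$ is continuous and positive on $\Psi$.

Write $g(y\mid\psi)=\int f(y\mid\theta)p(\theta\mid\psi)\,d\theta$ for the marginal likelihood, $\pi^{\psi,y}$ for the law of $\theta_j$ given $\psi$ and $Y_j=y$, and $\pi_J$ for the posterior and its marginals.

### 4.1 Gibbs and MwG kernels

Let $P^{\psi,y}$ be a $\pi^{\psi,y}$-reversible kernel, not necessarily positive semi-definite. One iteration of the MwG kernel $P_J$ is

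$$
\psi_t\sim\pi_J(d\psi\mid\boldsymbol\theta_{t-1}),\qquad\theta_{j,t}\sim P^{\psi_t,Y_j}(\theta_{j,t-1},\cdot)\quad\text{independently over }j.
$$

The choice $P^{\psi,y}(x,\cdot)=\pi^{\psi,y}$ gives the GS kernel $G_J$. We write $K_J$ for the kernel (2) of $\boldsymbol\theta_t$. The mixing times of $K_J$ and $P_J$ differ by at most one. Rejections and moves are separated by writing

$$
P^{\psi,y}(x,\cdot)=r^{\psi,y}(x)\,\delta_x+N^{\psi,y}(x,\cdot),\qquad r^{\psi,y}(x)=P^{\psi,y}(x,\{x\}).
$$

### 4.2 Statistical and algorithmic assumptions

The model may be misspecified. We assume the following.

- **(B1)** The $Y_j$ are i.i.d. with some law $Q$.
- **(B2)** Let $L(\psi)=\mathbb E_Q\log\{g(Y\mid\psi)/g(Y\mid\psi^\circ)\}$ for a fixed $\psi^\circ\in\Psi$. Call $\psi$ stationary if $\nabla L(\psi)^\top(\psi'-\psi)\le0$ for all $\psi'\in\Psi$. There is exactly one stationary point $\psi^*$, and it lies in the interior of $\Psi$.
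- **(B3)** The observed information $\mathcal I=-\nabla^2L(\psi^*)$ is positive definite.

For the local kernels we require a function $V:\mathbb R^\ell\to[1,\infty)$ with the properties below. They must hold for all integers $k\ge1$ and all $R\ge1$, with constants that do not depend on $\psi\in\Psi$, $y$ or $x$.

- **(C1)** $\pi^{\psi,y}(V^k)\le C_k$ and $|T|^k\le C_kV$.
- **(C2)** $r^{\psi,y}(x)$ is continuous in $x$ and at most $\bar r<1$. As $\psi\to\psi^*$, it tends to $r^{\psi^*,y}(x)$ uniformly in $(x,y)$. If $V(x)\le R$, then
$$C_R^{-1}\,\pi^{\psi,y}(\cdot\cap\{V\le R\})\le N^{\psi,y}(x,\cdot)\le C_R\,\pi^{\psi,y}.$$
- **(C3)** For some $a<1$ and some sequence $a_k\to0$,
$$P^{\psi,y}V\le aV+C,\qquad N^{\psi,y}V^k\le(a_k+C_k|\psi-\psi^*|^2)V^k+C_k.$$
- **(C4)** $\|P^{\psi,y}(x,\cdot)-P^{\psi^*,y}(x,\cdot)\|_{V^k}\le C_k|\psi-\psi^*|\,V^{k+1}(x)$.

The second part of (C3) says that, at $\psi^*$, accepted moves from the far tails go inwards. For GS, (C2)–(C4) follow from (C1). Random walk updates are treated in Section 4.6.

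### 4.3 Cutoff of MwG for hierarchical models

Let $\mathcal H$ be the Hilbert space of functions $\varphi(y,\theta)$ with $\pi^{\psi^*,y}(\varphi(y,\cdot))=0$, with inner product

$$
\langle\varphi,\varphi'\rangle=\mathbb E_Q\,\pi^{\psi^*,Y}(\varphi\varphi').
$$

The kernels $P^{\psi^*,y}$ define a self-adjoint operator $P$ on $\mathcal H$. Put $\tilde T(y,\theta)=T(\theta)-\pi^{\psi^*,y}(T)$. The complete and missing information are $\mathcal I_c=\nabla^2A(\psi^*)$ and $\mathcal I_m=\langle\tilde T,\tilde T^\top\rangle$, so that $\mathcal I=\mathcal I_c-\mathcal I_m$. The fraction of missing information $\gamma\in(0,1)$ is the largest eigenvalue of $\mathcal I_c^{-1}\mathcal I_m$.

Define

$$
r=\operatorname*{ess\,sup}_y\,\sup_x r^{\psi^*,y}(x),\qquad\lambda=\operatorname*{ess\,sup}_y\|P^{\psi^*,y}\|,\qquad\mathcal R(z)=\langle\tilde T,(z-P)^{-1}\tilde T^\top\rangle,
$$

and

$$
\rho=\inf\{z\in(\lambda,1):\ (1-z)\,\mathcal R(z)\preceq\mathcal I\}.\tag{5}
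$$

All these quantities refer to a single group.

**Proposition 1.** *Under (B1)–(B3) and (C1)–(C4) we have $r\le\lambda\le\rho<1$ and $\rho>0$. If $b$ is the largest eigenvalue of $\mathcal I^{-1}\mathcal R(1)$, then*

$$
\max\Big\{\frac1{1-\lambda},\,b\Big\}\le\frac1{1-\rho}\le\frac1{1-\lambda}+b\le\frac1{(1-\lambda)(1-\gamma)}.\tag{6}
$$

*For GS, $r=\lambda=0$ and $\rho=\gamma$.*

A random walk needs arbitrarily long to return from arbitrarily far, so the starting points must be bounded in some way. We take $\mathcal X_J=\Psi\times\{\boldsymbol\theta:\max_jV(\theta_j)\le v_J\}$, where $v_J\ge1$ is any sequence such that

$$
\log v_J=o(\log J),\qquad J\sup_{\psi,y}\pi^{\psi,y}(V>v_J)\to0.\tag{7}
$$

Such sequences exist by (C1). The second condition ensures that $\pi_J(\mathcal X_J)\to1$.

**Theorem 2.** *Assume (B1)–(B3), (C1)–(C4) and (7). For every $\epsilon\in(0,1)$, in probability as $J\to\infty$,*

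$$
\frac{t_{mix}(P_J,\epsilon,\mathcal X_J)}{\log J}\ \longrightarrow\ \max\Big\{\frac1{\log(1/r)},\ \frac1{2\log(1/\rho)}\Big\},
$$

*where the first term is zero if $r=0$. In particular, the sampler has a cutoff.*

**Remark 2.** The first term is the time at which $Jr^t\approx1$, when the last group leaves its initial value. The second is the time at which $\rho^t\approx J^{-1/2}$. By (6), the first dominates if $\lambda^2<r$ and $\gamma$ is small. For given $r$, the second dominates if $\gamma$ is close to one, because $b\ge\gamma/(2-2\gamma)$.

### 4.4 Warm starts and autocorrelation times

**Theorem 3.** *Assume (B1)–(B3) and (C1)–(C4).*

*(a) For $z\in(\rho,1)$, $M\ge1$ and $\epsilon\in(0,1)$, with probability tending to one,*

$$
t_{mix}(P_J,\epsilon,M)\le2+\frac{\log(\sqrt M/\epsilon)}{\log(1/z)}.
$$

*(b) For every non-zero $v\in\mathbb R^D$, in probability,*

$$
\mathrm{IAT}(v^\top\psi)\longrightarrow1+2\,\frac{v^\top\mathcal I^{-1}\mathcal R(1)\,\mathcal I^{-1}v}{v^\top\mathcal I^{-1}v}.
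$$

### 4.5 Computational complexity implications

One iteration costs order $J$. By Theorem 2, a sample from a worst-case start therefore costs $\Theta(J\log J)$, and no preliminary optimisation is needed. The loss against GS has an exact limit:

$$
\frac{t_{mix}(P_J,\epsilon,\mathcal X_J)}{t_{mix}(G_J,\epsilon,\mathcal X_J)}\longrightarrow\frac{\log\gamma^2}{\log\max\{r,\rho^2\}}.
$$

The last expression in (6) has the product form of the general comparisons [1, 19]. Up to a factor of two, the true relaxation time $1/(1-\rho)$ is instead the sum $1/(1-\lambda)+b$.

Theorem 3(b) is simplest when $D=1$. Let $\tau_{loc}=2\mathcal R(1)/\mathcal I_m-1$, which is the autocorrelation time of $\tilde T$ under the local kernels with $\psi$ frozen at $\psi^*$. Then

$$
\mathrm{IAT}(\psi)\longrightarrow\frac{1+\gamma}{1-\gamma}+(\tau_{loc}-1)\frac{\gamma}{1-\gamma},
$$

and the first term is the limit for GS. For estimating $\psi$, the local kernel matters only through $\tau_{loc}$.

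### 4.6 Models with discrete data

Suppose that $p(\cdot\mid\psi)=\otimes_{i=1}^\ell N(\mu_i,\tau_i^{-1})$, with each $(\mu_i,\tau_i)$ in a compact box in $\mathbb R\times(0,\infty)$. In the natural parameters $(\tau_i\mu_i,-\tau_i/2)$, this set is convex.

**Proposition 2.** *Let $\log f(y\mid\cdot)$ be Lipschitz, uniformly in $y$. Let $P^{\psi,y}$ be the random walk Metropolis kernel with proposal $N(x,\sigma^2I)$, for any $\sigma>0$. Then (C1)–(C4) hold with $V(x)=\exp\{\beta_0(\sum_i\tau_i^*x_i^2)^{1/2}\}$ for some $\beta_0>0$.*

This covers hierarchical logistic regression with bounded covariates and group sizes, the covariates being part of $Y_j$. For model (1), the statistical assumptions can be verified as well.

**Corollary 1.** *Let the data be generated by (1) with $m\ge2$ and parameters $(\mu^*,\tau^*)$. Let $0<\tau_-<\tau^*<\tau_+$, and let $\bar\mu$ be sufficiently large. Take any prior with a continuous positive density on $[-\bar\mu,\bar\mu]\times[\tau_-,\tau_+]$ and no mass outside it, and use random walk updates with any step size. Then Theorems 2 and 3 hold, with $\mathcal X_J$ the set of all points satisfying $\max_j|\theta_j|\le(\log J)^{3/4}$.*

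## 5 Discussion

For the models considered here, the asymptotic behaviour of MwG is governed by $r$, $\lambda$ and $\mathcal R$, together with the observed information. The first three describe one local chain at a fixed hyperparameter, so comparing local kernels becomes a problem in $\ell$ dimensions.

The assumptions are stronger than those of [2] in several respects. Mixing from cold starts needs a global condition such as (B2), and we impose drift and smoothness conditions on the local kernels. We use a full exponential family and an exact update of $\psi$. Compactness of $\Psi$ excludes the narrow part of the funnel: in (1), with an untruncated conjugate prior and $\boldsymbol\theta=0$, the first draw of $\tau$ would be of order $J$.

We do not determine the width of the cutoff window. We also do not treat the random-scan kernel of [2], for which we expect $\log\rho$ to be replaced by a Lyapunov exponent.

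## Appendix A. Auxiliary results

We assume (B1)–(B3) and (C1)–(C4) throughout this appendix. We write $u=\psi-\psi^*$ and $u_t=\psi_t-\psi^*$, and omit the superscript $\psi$ when $\psi=\psi^*$. A subscript $j$ means $y=Y_j$, and $\operatorname{avg}_j=J^{-1}\sum_j$.

In statements about one group we omit $y$. These hold uniformly in $y$, after discarding a null set so that the essential suprema defining $r$ and $\lambda$ are suprema. Constants $c,C>0$ may change from line to line and never depend on $J$.

### A.1 The posterior and the global update

The laws $\pi^{\psi,y}$ form an exponential family with log-partition function $A_y=A+\log g(y\mid\cdot)$. By (C1), the derivatives of $A_y$ of each positive order are uniformly bounded. Differentiating the density gives

$$
\|\pi^\psi-\pi^{\psi'}\|_{V^k}\le C_k|\psi-\psi'|,\qquad\|\pi^\psi-(1+u^\top\tilde T)\pi\|_{V^k}\le C_k|u|^2.\tag{8}
$$

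Since $\pi(P^\psi-P)=(\pi^\psi-\pi)(I-P^\psi)$, it follows from (8) and (C4) that

$$
\pi\big((P^\psi-P)\varphi\big)=u^\top\pi\big(\tilde T\,(I-P)\varphi\big)+O(|u|^2)\qquad\text{if }|\varphi|\le V^k.\tag{9}
$$

Define the two steps of the EM algorithm by

$$
\mathsf E(\psi)=\mathbb E_Q\,\pi^{\psi,Y}(T),\qquad\mathsf M(x)=\arg\max_{\psi\in\Psi}\{\psi^\top x-A(\psi)\}.
$$

Since $A$ is strongly convex on $\Psi$, the map $\mathsf M$ is Lipschitz, and

$$
\mathsf M(\nabla A(\psi^*)+x)=\psi^*+\mathcal I_c^{-1}x+O(|x|^2).\tag{10}
$$

We have $\nabla L=\mathsf E-\nabla A$, so the fixed points of $\mathsf M\circ\mathsf E$ are the stationary points of $L$. The Jacobian of $\psi-\mathsf M(\mathsf E(\psi))$ at $\psi^*$ is $\mathcal I_c^{-1}\mathcal I$. By (B2), (B3) and compactness,

$$
|\psi-\mathsf M(\mathsf E(\psi))|\ge c|u|,\qquad L(\psi)\le L(\psi^*)-c|u|^2\qquad\text{on }\Psi.\tag{11}
$$

Let $\mathsf E_J$ and $L_J$ be the empirical versions of $\mathsf E$ and $L$. Call the data *typical* if the following hold:

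- $|\mathsf E_J(\psi^*)-\mathsf E(\psi^*)|\le C_0J^{-1/2}$.
- $|\mathsf E_J-\mathsf E|+|\nabla\mathsf E_J-\nabla\mathsf E|\le J^{-1/4}$ on $\Psi$.
- Each of the $O(\log J)$ deterministic, uniformly bounded functions of $y$ that are averaged below has empirical mean within $J^{-1/4}$ of its $Q$-mean.

The last two conditions hold with probability tending to one, by Hoeffding's inequality and a grid in $\Psi$. The first holds with probability $1-O(C_0^{-2})$. It therefore suffices to prove our limits along typical data, for each fixed $C_0$, and we do so from now on.

For typical data,

$$
L_J(\psi)-L_J(\psi^*)=L(\psi)-L(\psi^*)+u^\top(\mathsf E_J-\mathsf E)(\psi^*)+O(J^{-1/4}|u|^2).
$$

As $\pi_J(d\psi)\propto p_0e^{JL_J}d\psi$, Laplace's method and (11) give, for fixed $q,\delta>0$,

$$
\begin{gathered}
\pi_J(|u|^q)\le CJ^{-q/2},\qquad J\,\mathrm{Cov}_{\pi_J}(\psi)\to\mathcal I^{-1},\\
\pi_J(|u|\le J^{-1/2})\ge c,\qquad\pi_J(|u|>\delta)\le e^{-cJ}.
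\end{gathered}\tag{12}
$$

**Lemma 1.** *Let $\bar T=\operatorname{avg}_jT(\theta_j)$. For every $\boldsymbol\theta$,*

$$
\mathbb E\big(|\psi-\mathsf M(\bar T)|^2\mid\boldsymbol\theta\big)\le C/J,\qquad\pi_J(\psi\mid\boldsymbol\theta)\le C\{J(1+|\bar T|)\}^D.
$$

*If $\psi$ is at distance at least $J^{-1/2}$ from $\partial\Psi$, then $\pi_J(\psi\mid\boldsymbol\theta)\le CJ^{D/2}$.*

*Proof.* Up to bounded factors, the density is proportional to $e^{J\Xi}$ on $\Psi$, where $\Xi(\psi)=\psi^\top\bar T-A(\psi)$. Along each ray from $\mathsf M(\bar T)$, the function $\Xi(\psi)+c|\psi-\mathsf M(\bar T)|^2$ is non-increasing. Comparison with a Gaussian in polar coordinates gives the first bound.

For the second, put $\kappa^{-1}=J(1+|\bar T|)$. The function $J\Xi$ varies by $O(1)$ on $\psi+\kappa(\Psi-\psi)\subset\Psi$, a set of volume $c\kappa^D$. For the third, the average of $J\Xi$ over the ball of radius $J^{-1/2}$ around $\psi$ is at least $J\Xi(\psi)-C$, and Jensen's inequality applies. ∎

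### A.2 The local kernels

Given $R$, split $P^\psi=P_0^\psi+P_1^\psi$, where $P_1^\psi(x,\cdot)=\mathbb 1\{V(x)\le R\}N^\psi(x,\cdot)$. By (C2) and (C3), for each $w>r$ there are $k$, $R$ and a neighbourhood of $\psi^*$ on which

$$
P_0^\psi V^k\le wV^k,\qquad P_1^\psi(x,\cdot)\le C\pi^\psi.\tag{13}
$$

For a signed measure $e$, let $\|e\|_{p,\psi}$ be the $L^p(\pi^\psi)$ norm of $de/d\pi^\psi$, and let $\|e\|_2=\|e\|_{2,\psi^*}$.

**Lemma 2.**

*(a) There is $\beta<1$ such that $\|eP^{\psi_1}\cdots P^{\psi_t}\|_V\le C\beta^t\|e\|_V$ for all $\psi_1,\dots,\psi_t\in\Psi$ and all $e$ of total mass zero. Moreover $\|P^\psi\|\le\beta$ and $r\le\lambda$.*

*For each $z\in(\lambda,1)$ the following hold.*

*(b) For some $k$, $\|P^t(x,\cdot)-\pi\|_{V^k}\le Cz^tV^k(x)$.*

*(c) $\|P^\psi\|\le z$ for all $\psi$ in a neighbourhood of $\psi^*$.*

*(d) Let $n$ be large, $t\le n$ and $|u_0|,\dots,|u_t|\le n^{-2}$. If $0\le\alpha\le\pi^{\psi_0}$ is a measure of mass $|\alpha|$, then*

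$$
\big\|\alpha P^{\psi_1}\cdots P^{\psi_t}-|\alpha|\pi\big\|_2\le Cz^t+C\sum_{s=0}^tz^{t-s}|u_s|.
$$

*The term $Cz^t$ can be omitted when $\alpha=\pi^{\psi_0}$.*

*Proof.* (a) We use [9, Theorem 1.3]. It states that if $PV\le aV+C$ and $P$ has a minorisation on $\{V\le R\}$ for some $R>2C/(1-a)$, then $P$ strictly contracts measures of mass zero in a norm $\|\cdot\|_{1+cV}$. The weight $c$ and the contraction factor depend only on the drift and minorisation constants. These are uniform by (C1)–(C3), which gives the first claim.

It follows that $|\pi^\psi(\varphi\,(P^\psi)^t\varphi)|\le C_\varphi\beta^t$ for bounded centred $\varphi$. The spectral measure of $\varphi$ is therefore supported in $[-\beta,\beta]$, and $\|P^\psi\|\le\beta$ by density, as in [20]. Finally, for a ball $B$,

$$
\pi(B)\inf_{x\in B}r^{\psi^*}(x)\le\pi(\mathbb 1_BP\mathbb 1_B)\le\pi(B)^2+\lambda\pi(B).
$$

Shrinking $B$ to a point gives $r\le\lambda$.

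(b) Use (13) with $\lambda<w<z$, and put $\alpha_s=\delta_xP_0^{s-1}P_1\le Cw^{s-1}V^k(x)\pi$. Then

$$
\delta_xP^t-\pi=\big(\delta_xP_0^t-|\delta_xP_0^t|\,\pi\big)+\sum_{s=1}^t(\alpha_s-|\alpha_s|\pi)P^{t-s}.
$$

The first term has $V^k$-norm at most $Cw^tV^k(x)$. The $s$-th summand has $L^2$ norm at most $Cw^{s-1}\lambda^{t-s}V^k(x)$, and $\|\cdot\|_{V^k}\le C\|\cdot\|_2$ by (C1). The total is at most $C(t+1)w^tV^k(x)$.

(c) Fix $t$ so that this last bound is at most $z^tV^k(x)/2$ and $w^t\le z^t/2$. For $\psi$ near $\psi^*$, (13) gives

$$
\|(P^\psi)^t(x,\cdot)-\pi^\psi\|_{V^k}\le w^tV^k(x)+C,
$$

which is at most $z^tV^k(x)$ outside a level set of $V$. On that level set, the left side differs from its value at $\psi^*$ by $O(|u|)$, by (C3), (C4) and (8). So it is at most $z^tV^k(x)$ for all $x$ when $|u|$ is small. Iterate this bound and use the spectral argument of (a).

(d) Fix $\lambda<z_0<z$. By (c) and the Riesz–Thorin theorem, $P^\psi-\pi^\psi$ has norm at most $z_0^{2/p}2^{1-2/p}\le z$ on $L^p(\pi^\psi)$ for $2\le p\le2+\kappa$, for some $\kappa\in(0,1]$. By reversibility, $\|eP^\psi\|_{p,\psi}\le z\|e\|_{p,\psi}$ when $e$ has mass zero.

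To change the reference measure, let $p'=p-\kappa/(n+1)\ge2$ and $q=p/(p-p')=O(n)$. Hölder's inequality gives

$$
\|e\|_{p',\psi'}^{p'}\le\|e\|_{p,\psi}^{p'}\Big(\int\Big(\frac{d\pi^\psi}{d\pi^{\psi'}}\Big)^{(p'-1)q}d\pi^\psi\Big)^{1/q}\le\|e\|_{p,\psi}^{p'}\exp(Cq|\psi-\psi'|^2).
$$

The last step uses the bound on $\nabla^2A_y$. It applies because all parameters involved lie within $O(1/n)$ of the interior point $\psi^*$. We make $t+1$ such changes, from $\psi_0$ through $\psi_t$ to $\psi^*$, at a bounded total cost. Thus

$$
\|eP^{\psi_1}\cdots P^{\psi_t}\|_2\le Cz^t\|e\|_{3,\psi_0}.
$$

Apply this to $e=\alpha-|\alpha|\pi^{\psi_0}$ and to each term of the identity

$$
\pi^{\psi_0}P^{\psi_1}\cdots P^{\psi_t}-\pi^{\psi_t}=\sum_{s=1}^t(\pi^{\psi_{s-1}}-\pi^{\psi_s})P^{\psi_s}\cdots P^{\psi_t}.\tag{14}
$$

To conclude, note that $\|\pi^\psi-\pi^{\psi'}\|_{3,\psi'}\le C|\psi-\psi'|$ near $\psi^*$. Indeed, the ratio $W=d\pi^\psi/d\pi^{\psi'}$ has bounded sixth moment and satisfies $|W-1|\le C|\psi-\psi'|(1+|T|)(1+W)$. ∎

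The next lemma shows that a group forgets its initial value on an event that does not depend on the hyperparameters.

**Lemma 3.** *There are a neighbourhood $\Psi_0$ of $\psi^*$, constants $k$ and $\beta_1<1$, and a representation $x_t=\Phi(\psi_t,x_{t-1},\omega_t)$ of the kernels $P^{\psi_t}$ with i.i.d. $\omega_t$, with the following property. For all $v\ge1$ and $t\ge1$ there is an event determined by $\omega_{1:t}$, of probability at least $1-Cv^k\beta_1^t$, on which $x_0\mapsto x_t$ is constant on $\{V\le v\}$ for every path $\psi_{1:t}\in\Psi_0^t$.*

*Proof.* Let $\kappa>0$ be small. By (C3), choose $W=V^k$, a large $R$ and $\Psi_0$ so that $N^\psi W\le\kappa\max(W,R)$ on $\Psi_0$. By (C1) and (C2), there is $\alpha\in(0,\kappa]$ such that $P^\psi(x,\cdot)\ge\alpha\,\pi^\psi(\cdot\mid W\le R)$ whenever $W(x)\le R$. For these $x$, let $\tilde P^\psi(x,\cdot)$ be the normalised remainder. For other $x$, let $\tilde P^\psi=P^\psi$. Markov's inequality gives, for $w>0$,

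$$
\tilde P^\psi\big(x,\{W>w\max(W(x),R)\}\big)\le\frac{\bar r\,\mathbb 1\{w<1\}+\kappa/w}{1-\kappa}.\tag{15}
$$

Let $\omega=(\iota,U,U')$ consist of a Bernoulli$(\alpha)$ variable and two uniforms, all independent. If $\iota=1$ and $W(x)\le R$, use $U'$ to draw from $\pi^\psi(\cdot\mid W\le R)$. Otherwise draw from $\tilde P^\psi(x,\cdot)$, by setting the new value of $W$ to its upper $U$-quantile and using $U'$ for the position given that value. For $\psi\notin\Psi_0$, use any representation.

Put $w(U)=1/2$ if $U\ge(\bar r+2\kappa)/(1-\kappa)$, and $w(U)=\max\{1,\kappa/((1-\kappa)U)\}$ otherwise. By (15), for all starts in $\{V\le v\}$ and all paths in $\Psi_0$, we have $W(x_t)\le\bar W_t$, where

$$
\bar W_0=\max(v^k,R),\qquad\bar W_t=\max\{R,\,w(U_t)\bar W_{t-1}\}.
$$

As $\kappa\to0$, $\mathbb E\,w(U)^{1/2}\to\bar r+(1-\bar r)/\sqrt2<1$. Fix $\kappa$ such that this expectation is below one. The hitting time of $R$ by $\bar W$ then exceeds $t$ with probability at most $(\bar W_0/R)^{1/2}(\mathbb E\,w(U)^{1/2})^t$.

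Whenever $\bar W_{s-1}=R$ and $\iota_s=1$, all trajectories driven by the same path merge. The $\iota_s$ are independent of $\bar W$. The first such time is therefore the initial hitting time plus a geometric sum of return times, each with an exponential tail. This gives the bound. ∎

### A.3 The linearised dynamics

On $\mathcal H$ define

$$
S\varphi=\tilde T^\top\mathcal I_c^{-1}\langle\tilde T,\varphi\rangle,\qquad\Gamma=P+S(I-P),
$$

so that $I-\Gamma=(I-S)(I-P)$. Direct multiplication shows that $(I-S)^{-1}\varphi=\varphi+\tilde T^\top\mathcal I^{-1}\langle\tilde T,\varphi\rangle$. Hence

$$
[\varphi,\varphi']:=\langle\varphi,(I-S)^{-1}\varphi'\rangle=\langle\varphi,\varphi'\rangle+\langle\tilde T,\varphi\rangle^\top\mathcal I^{-1}\langle\tilde T,\varphi'\rangle
$$

is an equivalent inner product.

We append to each $Y_j$ an independent fair sign, which the model and the kernels ignore. This enlarges $\mathcal H$, but changes neither the sampler nor $r$, $\lambda$ and $\mathcal R$.

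**Lemma 4.** *The operator $\Gamma$ is self-adjoint for $[\cdot,\cdot]$ and has norm $\rho$. Also $\rho=\max(\lambda,\rho_+)$, where $\rho_+$ is the top of its spectrum. If $z\in(\rho,1)$, there is $k$ such that $|\Gamma^t\varphi|\le Cz^tV^k$ for all $\varphi\in\mathcal H$ with $|\varphi|\le V$.*

*Proof.* We have

$$
[\varphi,\Gamma\varphi']=\langle\varphi,P\varphi'\rangle+\langle\tilde T,\varphi\rangle^\top\mathcal I^{-1}\langle\tilde T,\varphi'\rangle.
$$

So $\Gamma$ is self-adjoint, and its spectrum is bounded below by $-\lambda$. For $z\in(\lambda,1)$, the inequality $\rho_+\le z$ means that

$$
(1-z)\langle\tilde T,\varphi\rangle^\top\mathcal I^{-1}\langle\tilde T,\varphi\rangle\le\langle\varphi,(z-P)\varphi\rangle\qquad\text{for all }\varphi.
$$

Substituting $\varphi=(z-P)^{-1/2}\varphi'$ shows that this is equivalent to $(1-z)\mathcal R(z)\preceq\mathcal I$. Thus $\rho=\max(\lambda,\rho_+)$. On functions that are odd in the appended sign we have $\Gamma=P$, so the norm of $\Gamma$ is at least $\lambda$. It therefore equals $\rho$.

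The pointwise bound follows from Lemma 2(b) and the identity

$$
\Gamma^t\varphi=P^t\varphi+\sum_{i<t}P^{t-1-i}S(I-P)\Gamma^i\varphi,
$$

because $S(I-P)\Gamma^i\varphi$ is a combination of the coordinates of $\tilde T$ with coefficients $O(\rho^i)$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Let $\varphi(\theta)$ be bounded with mean zero. Put $F(\psi)=\pi^\psi(\varphi)$ and $\varphi_\psi=\varphi-F(\psi)$. Then

$$
\pi(\varphi^2)=\mathrm{Var}(F)+\mathbb E\,\pi^\psi(\varphi_\psi^2),\qquad\pi(\varphi K\varphi)=\mathrm{Var}(F)+\mathbb E\,\pi^\psi(\varphi_\psi P^\psi\varphi_\psi).
$$

In particular $\pi(\varphi K\varphi)\ge-z\,\pi(\varphi^2)$.

Let $v=H^{-1}\nabla F(\psi)$. By the Cauchy–Schwarz inequality for the positive operator $z-P^\psi$, and by (3),

$$
(\nabla F^\top H^{-1}\nabla F)^2=\pi^\psi(\varphi_\psi\,v^\top\mathsf s_\psi)^2\le\pi^\psi\big(\varphi_\psi(z-P^\psi)\varphi_\psi\big)\,\frac{\nabla F^\top H^{-1}\nabla F}{1-z}.
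$$

Hence $(1-z)\mathrm{Var}(F)\le\mathbb E\,\pi^\psi(\varphi_\psi(z-P^\psi)\varphi_\psi)$. This rearranges to $\pi(\varphi K\varphi)\le z\,\pi(\varphi^2)$. Bounded functions are dense, so $\|K\|\le z$. ∎

### B.2 Proof of Proposition 1

Lemma 2 gives $r\le\lambda<1$. Since $(1-z)\mathcal R(z)\to0$ as $z\to1$, we have $\rho<1$. If $\lambda=0$, then $\mathcal R(z)=\mathcal I_m/z$ and $\rho=\gamma>0$. This includes GS. In general,

$$
\frac1{1-\rho_+}=\sup_\varphi\frac{\langle\varphi,\varphi\rangle+\langle\tilde T,\varphi\rangle^\top\mathcal I^{-1}\langle\tilde T,\varphi\rangle}{\langle\varphi,(I-P)\varphi\rangle}.
$$

Taken separately, the first term has supremum at most $1/(1-\lambda)$ and the second has supremum $b$. With $\rho=\max(\lambda,\rho_+)$, this gives the first two inequalities in (6). The last follows from $\mathcal R(1)\preceq\mathcal I_m/(1-\lambda)$, since the largest eigenvalue of $\mathcal I^{-1}\mathcal I_m$ is $\gamma/(1-\gamma)$. ∎

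### B.3 Proof of Theorem 2

The upper bound is proved as follows.

1. A change of measure compares the sampler with independent chains driven by a fixed path of hyperparameters (Lemma 6).
2. A free energy argument brings the chain near equilibrium (Lemma 7), where empirical averages evolve according to $\Gamma$ (Lemma 8).
3. Just after the claimed cutoff time, the law of $\boldsymbol\theta_t$ is close to one with relative entropy $O(\log^2J)$ with respect to a product measure.
4. A short further run makes the law almost $J^\delta$-warm, with $\delta$ arbitrarily small. Lemma 5 then completes the mixing.

**Lemma 5.** *Let $z\in(\rho,1)$. Let $\pi_J^\circ$ be the posterior conditioned on $\psi$ lying in a sufficiently small ball around $\psi^*$, and let $K_J^\circ$ be the corresponding kernel (2). For large $J$ we have $\|K_J^\circ\|\le z$. Moreover, for all $M$, $t$ and $\nu\le M\pi_J$,*

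$$
\|\nu K_J^t-\pi_J\|_{TV}\le\sqrt{M/2}\;z^t+CM(t+1)e^{-cJ}.
$$

*Proof.* Since $\mathcal R$ is decreasing and $z>\rho$, there is $\kappa>0$ with $(1-z)\mathcal R(z)\preceq(1-2\kappa)\mathcal I$. In Theorem 1, the score is $\sum_j\{T(\theta_j)-\pi_j^\psi(T)\}$. The product kernel has norm $\max_j\|P_j^\psi\|$ and acts on this sum term by term. The left side of (3) is therefore

$$
(1-z)\sum_j\sum_{t\ge0}z^{-t-1}\,\mathrm{Cov}_{\pi_j^\psi}\big(T,(P_j^\psi)^tT\big).
$$

The series converges uniformly near $\psi^*$ by Lemma 2(c). Each term is continuous at $\psi^*$, uniformly in $y$, by (8) and (C4). So this matrix is at most $H=J(1-\kappa)\mathcal I$ on a small ball.

The Brascamp–Lieb inequality [5] states that a density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq H'\succ0$, satisfies $\mathrm{Var}(F)\le\mathbb E(\nabla F^\top H'^{-1}\nabla F)$. Multiplying the density by $p_0$ costs at most a factor $\sup p_0/\inf p_0$. On a small ball this factor is close to one and $-\nabla^2L_J$ is close to $\mathcal I$. Hence Theorem 1 applies with $H$ as above, and $\|K_J^\circ\|\le z$.

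By (12), the complement of the ball has posterior mass $p\le e^{-cJ}$. We may assume $Mp\le1/2$. Then $\nu$ is within $Mp$ of a law $\nu^\circ\le2M\pi_J^\circ\le4M\pi_J$, and

$$
\|\nu^\circ(K_J^\circ)^t-\pi_J^\circ\|_{TV}\le\tfrac12\sqrt{2M}\,z^t.
$$

Started from $\nu^\circ$, the two chains can be coupled until the unrestricted one draws $\psi$ outside the ball. This happens within $t$ steps with probability at most $4Mtp$. ∎

#### The trajectory of the chain

Fix $c_0>0$ and let $n=\lceil c_0\log J\rceil$. Start the chain from a product law $\otimes_j\nu_j$ such that, for all $k$,

$$
\nu_j(V^k)\le C_kw_J^k,\qquad\text{where }w_J\ge1\text{ and }\log w_J=o(\log J).
$$

Every point of $\mathcal X_J$ qualifies, with $w_J=v_J$. Increase $a$ in (C3), if necessary, so that $\bar r<a<1$, and set

$$
t_0=\lceil\log w_J/\log(1/a)\rceil,\qquad t_1=t_0+\lceil\sqrt{t_0\log J}\,\rceil=o(\log J).
$$

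Define the random measures and empirical averages

$$
\nu_{j,t}=\nu_jP_j^{\psi_1}\cdots P_j^{\psi_t},\qquad\eta_t(\varphi)=\operatorname{avg}_j\varphi_j(\theta_{j,t}),
$$

where $\varphi_j=\varphi(Y_j,\cdot)$ if $\varphi\in\mathcal H$. We write "w.h.p." for "with probability tending to one over the randomness of the chain".

For a fixed path $\boldsymbol\psi$, let $\mathbb Q^{\boldsymbol\psi}$ be the law of $J$ independent chains with initial laws $\nu_j$ and kernels $P_j^{\psi_t}$. Let $\mathcal E_t$ be the event that $|T(\theta_{j,s})|\le J^{1/10}$ for all $j$ and all $s\le t$.

**Lemma 6.** *The event $\mathcal E_n$ holds w.h.p. For $t\le n$ and every event $\mathcal B$ determined by $(\psi_{1:t},\boldsymbol\theta_{0:t})$, with sections $\mathcal B_{\boldsymbol\psi}$,*

$$
\mathbb P(\mathcal E_t\cap\mathcal B)\le e^{C\log^2J}\sup_{\boldsymbol\psi}\mathbb Q^{\boldsymbol\psi}(\mathcal B_{\boldsymbol\psi}).\tag{16}
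$$

*Consider $O(n^2)$ families $(\varphi_j)_{j\le J}$ of functions, which may depend on $\psi_{1:n}$. W.h.p., for each family and each $t\le n$,*

$$
|\eta_t(\varphi)-\operatorname{avg}_j\nu_{j,t}(\varphi_j)|\le J^{-1/4},\tag{17}
$$

*provided that $|\varphi_j(\theta_{j,t})|\le J^{1/10}$ and $\nu_{j,t}(\varphi_j^4)\le J^{1/40}$ for all $j$.*

*Proof.* By (C3), $\mathbb E\,V(\theta_{j,t})\le Cw_J$. The first claim follows from $|T|^{20}\le CV$ and a union bound.

The law of $(\psi_{1:t},\boldsymbol\theta_{0:t})$ is exactly

$$
\Big(\prod_{s\le t}\pi_J(\psi_s\mid\boldsymbol\theta_{s-1})\Big)\,d\psi_{1:t}\;\mathbb Q^{\boldsymbol\psi}(d\boldsymbol\theta_{0:t}).
$$

On $\mathcal E_t$ the product is at most $J^{Cn}$ by Lemma 1. Since $\Psi$ is bounded, this gives (16).

For (17), truncate $\varphi_j$ at $\pm J^{1/10}$. Under $\mathbb Q^{\boldsymbol\psi}$ the functions are fixed, and the $\theta_{j,t}$ are independent with laws $\nu_{j,t}$. By Hoeffding's inequality, a deviation of $J^{-3/10}$ has probability at most $2\exp(-J^{1/5}/2)$. This remains negligible after (16) and a union bound. Truncation changes the mean by at most $J^{-3/10+1/40}$. ∎

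Let $d_t=\operatorname{avg}_j\|\nu_{j,t}-\pi_j\|_V$ and $\Delta=d_{t_0}+nJ^{-1/4}$. By (C3) and the choice of $t_0$, we have $\Delta\le C$ for every path.

**Lemma 7.** *W.h.p., $\ \sum_{t_0<t\le n}|u_t|^2+\sum_{t_0\le t\le n}d_t^2\le C\Delta$.*

*Proof.* The measures $\nu_{j,t}$ may have atoms, and hence infinite relative entropy. We therefore use auxiliary measures driven by the same path:

$$
\tilde\nu_{j,t}=\pi_jP_j^{\psi_{t_0+1}}\cdots P_j^{\psi_t},\qquad\tilde x_t=\operatorname{avg}_j\tilde\nu_{j,t}(T).
$$

Put $\tilde\psi_{t_0}=\psi^*$ and $\tilde\psi_t=\psi_t$ for $t>t_0$. The $\tilde x_t$ are bounded, and by Lemma 2(a),

$$
\operatorname{avg}_j\|\nu_{j,t}-\tilde\nu_{j,t}\|_V\le C\beta^{t-t_0}d_{t_0}.\tag{18}
$$

Combine this with Lemma 1 and with (17) for the coordinates of $T$. W.h.p., for $t_0\le t\le n$,

$$
\varepsilon_t:=|\psi_{t+1}-\mathsf M(\tilde x_t)|\le C(\beta^{t-t_0}d_{t_0}+J^{-1/4}).
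$$

So $\sum_t\varepsilon_t\le C\Delta$, and the same holds for $\sum_t\varepsilon_t^2$.

Consider the free energy

$$
\mathcal F_t(\psi)=\operatorname{avg}_j\mathrm{KL}(\tilde\nu_{j,t}\,\|\,\pi_j^\psi)-L_J(\psi).
$$

As a function of $\psi$, it equals $A(\psi)-\psi^\top\tilde x_t$ plus a constant. It is thus strongly convex and Lipschitz on $\Psi$, with minimiser $\mathsf M(\tilde x_t)$. Applying $P_j^{\psi_{t+1}}$ cannot increase the relative entropy with respect to $\pi_j^{\psi_{t+1}}$. Hence

$$
\mathcal F_{t+1}(\tilde\psi_{t+1})\le\mathcal F_t(\tilde\psi_{t+1})\le\mathcal F_t(\tilde\psi_t)-c|\tilde\psi_t-\mathsf M(\tilde x_t)|^2+C\varepsilon_t.
$$

Initially $\mathcal F_{t_0}(\psi^*)=-L_J(\psi^*)$, and at all times $\mathcal F_t\ge-\max L_J\ge-L_J(\psi^*)-CJ^{-1/4}$. Summing over $t$ gives

$$
\sum_t|\tilde\psi_t-\mathsf M(\tilde x_t)|^2\le C\Delta,\qquad\text{and so}\qquad\sum_t|\tilde\psi_{t+1}-\tilde\psi_t|^2\le C\Delta.
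$$

By (14), (8) and Lemma 2(a),

$$
\tilde d_t:=\operatorname{avg}_j\|\tilde\nu_{j,t}-\pi_j^{\tilde\psi_t}\|_V\le C\sum_{t_0<s\le t}\beta^{t-s}|\tilde\psi_s-\tilde\psi_{s-1}|,
$$

so $\sum_t\tilde d_t^{\,2}\le C\Delta$. Now (11) yields

$$
c|\tilde\psi_t-\psi^*|\le|\tilde\psi_t-\mathsf M(\tilde x_t)|+C\tilde d_t+CJ^{-1/4},
$$

which proves the bound on $\sum|u_t|^2$. The bound on $\sum d_t^2$ follows from (18), (8) and the triangle inequality. ∎

Let $\mathcal G_t=\{\sum_{t_0<s\le t}|u_s|^2\le C_*\}$, with $C_*$ chosen by Lemma 7 so that $\mathcal G_n$ holds w.h.p. For all large $k$, (C2) and (C3) give $P^\psi V^k\le ae^{C_k|u|^2}V^k+C_k$. The variables

$$
W_t=V^k(\theta_{j,t})\exp\Big(-C_k\sum_{t_0<s\le t}|u_s|^2\Big)
$$

therefore satisfy $\mathbb EW_t\le a\,\mathbb EW_{t-1}+C_k$, with $\log\mathbb EW_{t_0}=O(t_0+1)$. The same recursion holds pathwise with $\nu_{j,t}(V^k)$ in place of $V^k(\theta_{j,t})$. By the choice of $t_1$, for every $k$ and all $t_1\le t\le n$,

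$$
\mathbb E\big[V^k(\theta_{j,t})\mathbb 1_{\mathcal G_t}\big]\le C_k,\qquad\nu_{j,t}(V^k)\mathbb 1_{\mathcal G_t}\le C_k.\tag{19}
$$

In particular, for each $\kappa>0$, w.h.p. $V(\theta_{j,t})\le J^\kappa$ for all $j$ and all $t_1\le t\le n$. At these times (17) applies to any functions bounded by a fixed power of $V$.

**Lemma 8.** *Let $z\in(\rho,1)$, and let $\varphi\in\mathcal H$ satisfy $|\varphi|\le CV$. There are $k$ and random variables $Z_t$ with $\mathbb EZ_t^2\le C/J$ such that, w.h.p., for $t_1<t\le n$,*

$$
|u_t|\le Cz^{t-t_1}+Z_t,\qquad|\eta_t(\varphi)-\eta_{t_1}(\Gamma^{t-t_1}\varphi)|\le Cz^{t-t_1}\Delta^{1/4}X+Z_t,
$$

*where $X=\operatorname{avg}_j\|\nu_{j,t_1}-\pi_j\|_{V^k}+J^{-1/4}$.*

*Proof.* We treat $\varphi$ and the coordinates of $\tilde T$ simultaneously. Fix $\rho<z_0<z_1<z_2<z$. By Lemma 4, the functions $\varphi^{(i)}=\Gamma^i\varphi$ satisfy $|\varphi^{(i)}|\le Cz_0^iV^k$. For $s>t_1$, put

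$$
x_{s-1}=\eta_{s-1}(\tilde T),\qquad\delta_s=d_{s-1}^{1/2}+|u_s|+J^{-1/4},\qquad\xi_s(\varphi)=\eta_s(\varphi)-\eta_{s-1}(P^{\psi_s}\varphi),
$$

$$
e_s=J^{-1/2}+|\psi_s-\mathsf M(\eta_{s-1}(T))|+\mathbb 1_{\mathcal G_s}\sum_{i\ge0}z_1^{-i}|\xi_s(\varphi^{(i)})|,
$$

where the last term is also summed over the $D+1$ functions under consideration.

Given the past and $\psi_s$, the variable $\xi_s(\varphi^{(i)})$ is an average of independent centred terms, and $\mathcal G_s$ is determined. By (19) and Lemma 1, $\mathbb Ee_s^2\le C/J$. By Lemma 7, w.h.p. $\sum_s\delta_s^4\le C\Delta$.

The definition of $\Gamma$ gives

$$
\begin{aligned}
\eta_s(\varphi^{(i)})-\eta_{s-1}(\varphi^{(i+1)})={}&\xi_s(\varphi^{(i)})+\eta_{s-1}\big((P^{\psi_s}-P)\varphi^{(i)}\big)\\
&-x_{s-1}^\top\mathcal I_c^{-1}\langle\tilde T,(I-P)\varphi^{(i)}\rangle.
\end{aligned}\tag{20}
$$

By (C4), $|(P^{\psi_s}-P)\varphi^{(i)}|\le Cz_0^i|u_s|V^{k+1}$. Divide this function by $z_0^i|u_s|$, and evaluate its average in four steps:

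1. Replace $\eta_{s-1}$ by the measures $\nu_{j,s-1}$. By (17) the error is $J^{-1/4}$.
2. Replace these by $\pi_j$. By Cauchy–Schwarz and (19) the error is $O(d_{s-1}^{1/2})$.
3. Apply (9). The error is $O(|u_s|)$.
4. Replace the average over the data by its $Q$-mean. The error is $O(J^{-1/4})$.

The result is

$$
\eta_{s-1}\big((P^{\psi_s}-P)\varphi^{(i)}\big)=u_s^\top\langle\tilde T,(I-P)\varphi^{(i)}\rangle+O(z_0^i\delta_s|u_s|).
$$

Next, $\eta_{s-1}(T)=\nabla A(\psi^*)+x_{s-1}+O(J^{-1/2})$, and $|x_{s-1}|\le C\delta_s$ by (17). So (10) gives

$$
u_s=\mathcal I_c^{-1}x_{s-1}+O(\delta_s|x_{s-1}|+e_s).\tag{21}
$$

Consequently (20) is $O(z_1^i(\delta_s|x_{s-1}|+e_s))$. Summing over $s$ with $i=t-s$,

$$
|\eta_t(\varphi)-\eta_{t_1}(\varphi^{(t-t_1)})|\le C\sum_{t_1<s\le t}z_1^{t-s}(\delta_s|x_{s-1}|+e_s).\tag{22}
$$

By (17), $|\eta_{t_1}(\varphi^{(i)})|\le Cz_0^iX$. Applying (22) to $\tilde T$ therefore shows that $|x_t|\le y_t$, where

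$$
y_{t_1}=CX,\qquad y_t=(z_1+C\delta_t)y_{t-1}+Ce_t.
$$

Since $\sum\delta_t^4\le C$, the factors $z_1+C\delta_t$ are bounded, and only a bounded number of them exceed $z_2$. Hence

$$
|x_t|\le Cz_2^{t-t_1}X+C\sum_{t_1<s\le t}z_2^{t-s}e_s.
$$

Insert this into (21) and (22), using $X\le C$ and $\delta_s\le C\Delta^{1/4}$. Both claims follow with $Z_t=C\sum_{t_1<s\le t}z^{t-s}e_s$. ∎

#### The upper bound

Fix $z\in(\max\{\sqrt r,\rho\},1)$, $\kappa\in(0,1)$ and any sequence of starting points in $\mathcal X_J$. Take $c_0=3+1/\log(1/z)$, let $\Pi=\otimes_j\pi_j$, and set

$$
t_2=t_1+\Big\lceil\frac{3\log n}{\log(1/z)}\Big\rceil,\qquad t_3=t_2+\Big\lceil\frac{(1+\kappa)\log J}{2\log(1/z)}\Big\rceil,\qquad n_\kappa=\lceil\kappa\log J\rceil.
$$

The constants $C$ below depend on $z$, but not on $\kappa$ or on the number $\Lambda$ introduced in Step 2.

*Step 1: the entropy at time $t_3$.* Let $\mathcal T$ be the set of paths $\psi_{1:t_3}$ that satisfy $\mathcal G_{t_3}$ and

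$$
|u_t|\le Cz^{t-t_1}+J^{-1/2}\log J\qquad(t_1<t\le t_3).
$$

By Lemma 8, Chebyshev's inequality and a union bound, the path lies in $\mathcal T$ w.h.p. On $\mathcal T$ we have $|u_t|\le n^{-2}$ for $t\ge t_2$.

Use the splitting (13) with $w=z^2$. Let $\zeta_j$ be the first $t>t_2$ at which $V(\theta_{j,t-1})\le R$ and $\theta_{j,t}\ne\theta_{j,t-1}$. Conditioning successively on the past and on $\psi_t$, (13) and (19) give

$$
\mathbb P(\mathcal T,\ \zeta_j>t_3)\le Cz^{2(t_3-t_2)}\le CJ^{-1-\kappa}.
$$

So w.h.p. $\zeta_j\le t_3$ for all $j$.

Fix a path in $\mathcal T$. Under $\mathbb Q^{\boldsymbol\psi}$, the law of $\theta_{j,s}$ restricted to $\{\zeta_j=s\}$ is at most $Cz^{2(s-t_2)}\pi_j^{\psi_s}$, again by (13) and (19). Let $\alpha_j$ be the law of $\theta_{j,t_3}$ restricted to $\{\zeta_j\le t_3\}$. By Lemma 2(d),

$$
\big\|\alpha_j-|\alpha_j|\pi_j\big\|_2\le C\sum_{t_2<s\le t_3}z^{2(s-t_2)}\Big(z^{t_3-s}+\sum_{i=s}^{t_3}z^{t_3-i}|u_i|\Big)\le CJ^{-1/2}\log J.
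$$

Therefore $\prod_j\|\alpha_j\|_2^2\le e^{C\log^2J}$.

Let $O=\{\boldsymbol\theta:\max_jV(\theta_j)\le J^{\kappa'}\}$, with $\kappa'>0$ to be chosen. Let $\mu$ be the law of $\boldsymbol\theta_{t_3}$ conditioned on the event

$$
\mathcal E_{t_3}\cap\mathcal T\cap\{\max_j\zeta_j\le t_3\}\cap\{\boldsymbol\theta_{t_3}\in O\}.
$$

This event holds w.h.p. and is determined by the chain up to time $t_3$. By (16) and Cauchy–Schwarz, $\mu(B)\le e^{C\log^2J}\,\Pi(B)^{1/2}$ for all $B$. For $B=\{d\mu/d\Pi>w\}$ we have $\Pi(B)\le\mu(B)/w$, so $\mu(B)\le e^{C\log^2J}/w$. Integrating this tail bound gives

$$
\mathrm{KL}(\mu\,\|\,\Pi)\le C\log^2J.\tag{23}
$$

*Step 2: from entropy to a bound on sets.* Run $n_\kappa$ more iterations from $\boldsymbol\theta\sim\mu$, relabelled $1,\dots,n_\kappa$. Use the representation of Lemma 3 in each group, with noise $\omega$ independent of $\boldsymbol\theta$. Let $\mathcal S=\mathcal S(\omega)$ be the set of groups in which the event of that lemma fails, for $v=J^{\kappa'}$. Choose $\kappa'$ so small that $\mathbb P(j\in\mathcal S)\le J^{-c}$.

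Write $\mu_{\mathcal S}$ and $\Pi_{\mathcal S}$ for the marginals on $\mathcal S$. The chain rule and convexity give the Shearer-type bound

$$
\mathrm{KL}(\mu_{\mathcal S}\,\|\,\Pi_{\mathcal S})\le\sum_{j\in\mathcal S}\mathbb E_\mu\,\mathrm{KL}\big(\mu(d\theta_j\mid\theta_{1:j-1})\,\|\,\pi_j\big).
$$

The sum over all $j$ equals $\mathrm{KL}(\mu\|\Pi)$. So by (23), the expectation over $\mathcal S$ is at most $CJ^{-c}\log^2J$. Also $\mu_{\mathcal S}(d\mu_{\mathcal S}/d\Pi_{\mathcal S}>2)\le2\|\mu_{\mathcal S}-\Pi_{\mathcal S}\|_{TV}$. Since $\mathcal S$ is independent of $\boldsymbol\theta$, Pinsker's inequality shows that

$$
\mathcal B_1=\Big\{\frac{d\mu_{\mathcal S}}{d\Pi_{\mathcal S}}(\boldsymbol\theta_{\mathcal S})\le2\Big\}
$$

holds w.h.p. By Lemma 8 and Markov's inequality, for $\Lambda\ge1$ the event

$$
\mathcal B_2=\Big\{J\sum_{t=1}^{n_\kappa}|u_t|^2\le\Lambda n_\kappa\Big\}
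$$

has probability at least $1-C/\Lambda-o(1)$.

The triple $(\boldsymbol\theta,\omega,\boldsymbol\psi)$ has density $\prod_t\pi_J(\psi_t\mid\boldsymbol\theta_{t-1})$ with respect to the product of $\mu$, the law of $\omega$ and Lebesgue measure. On $\mathcal B_2$ this density is at most $(CJ^{D/2})^{n_\kappa}$, by Lemma 1. The Lebesgue measure of $\mathcal B_2$ is at most

$$
e^{\Lambda n_\kappa}\int e^{-J\sum_t|u_t|^2}d\boldsymbol\psi\le e^{\Lambda n_\kappa}(CJ^{-D/2})^{n_\kappa}.
$$

The product of these two bounds is at most $e^{C\Lambda n_\kappa}$.

Now fix $\boldsymbol\psi\in\mathcal B_2$ and $\omega$. On $O$, the final state depends on $\boldsymbol\theta$ only through $\boldsymbol\theta_{\mathcal S}$. Since $\Pi$ is a product measure and $O$ is a product set with $\Pi(O)\ge1/2$,

$$
\mu(\mathcal B_1,\ \boldsymbol\theta_{n_\kappa}\in B)\le4\,\Pi(\boldsymbol\theta_{n_\kappa}\in B).
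$$

Averaged over $\omega$, the right side is four times the mass of $B$ under $\otimes_j\pi_jP_j^{\psi_1}\cdots P_j^{\psi_{n_\kappa}}$. By Lemma 2(d), each factor has squared $L^2$ norm at most $1+C\sum_t|u_t|^2$. That mass is therefore at most $e^{C\Lambda n_\kappa}\Pi(B)^{1/2}$. Returning to the original time labels, we obtain for all $B$

$$
\mathbb P(\boldsymbol\theta_{t_3+n_\kappa}\in B)\le C/\Lambda+o(1)+e^{C\Lambda n_\kappa}\,\Pi(B)^{1/2}.\tag{24}
$$

*Step 3: conclusion.* Let $\Pi^\psi=\otimes_j\pi_j^\psi$. If $|u|\le J^{-1/2}$, the bound on $\nabla^2A_y$ gives $\int(d\Pi/d\Pi^\psi)^2d\Pi^\psi\le C$, so $\Pi(B)^2\le C\,\Pi^\psi(B)$. Integrating over such $\psi$ and using (12) gives $\Pi(B)^2\le C\pi_J(B)$.

Choose $\Lambda$, depending on $z$ and $\epsilon$, so that the first two terms of (24) sum to less than $\epsilon/8$ for large $J$. Bound the last term using $x\le\epsilon/8+(8/\epsilon)^3x^4$. For large $J$ and all $B$,

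$$
\mathbb P(\boldsymbol\theta_{t_3+n_\kappa}\in B)\le\epsilon/4+M\pi_J(B),\qquad M=J^{C\Lambda\kappa}.
$$

The law of $\boldsymbol\theta_{t_3+n_\kappa}$ is thus within $\epsilon/4$ of a $2M$-warm law. By Lemma 5, a further $C\Lambda\kappa\log J$ iterations bring the distance below $\epsilon/2$. The starting points were arbitrary, so

$$
\limsup_J\frac{t_{mix}(P_J,\epsilon,\mathcal X_J)}{\log J}\le\frac1{2\log(1/z)}+C\Lambda\kappa.
$$

Let $\kappa\to0$, and then $z\to\max\{\sqrt r,\rho\}$.

#### The lower bounds

*Rejections.* Suppose $r>0$, and fix $0<r''<r'<r$. Draw $\boldsymbol\theta_0$ from $\pi_J$. By continuity in $x$, the set $\{(y,x):r^{\psi^*,y}(x)>r'\}$ has positive mass under $Q(dy)\pi^{\psi^*,y}(dx)$. By (8), (12) and conditional independence, w.h.p. at least $cJ$ of the pairs $(Y_j,\theta_{j,0})$ lie in this set.

Each $\psi_t$ has law $\pi_J$. By (12) and (C2), w.h.p. these groups satisfy $r^{\psi_t,Y_j}(\theta_{j,0})\ge r''$ for all $t\le n$. Generate rejections with independent uniform variables, and let $t=\lfloor(1-\kappa)\log J/\log(1/r'')\rfloor$. Since $J(r'')^t\to\infty$, w.h.p. one of these groups has all its first $t$ uniforms below $r''$. That group has not moved by time $t$.

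For fixed $\boldsymbol\theta_0$, the set of vectors sharing a coordinate with $\boldsymbol\theta_0$ is $\pi_J$-null. So the distance from stationarity at time $t$, averaged over $\boldsymbol\theta_0\sim\pi_J$, tends to one. Since $\pi_J(\mathcal X_J)\to1$, letting $\kappa\to0$ and $r''\to r$ gives the lower bound $1/\log(1/r)$.

*Relaxation.* Fix $\kappa\in(0,1/5)$ and $0<z_-<\rho<z_+<1$. Let $t$ be the largest even integer with $z_-^t\ge J^{-1/2+2\kappa}$. Take $z_\pm$ close enough to $\rho$ that $(z_+/z_-)^t\le J^{\kappa/8}$.

Bounded functions are dense in $\mathcal H$, and $I-S$ is invertible. By Lemma 4 there is therefore a non-zero $\chi\in\mathcal H$ with $|\chi|\le1$ such that $\varphi=(I-S)\chi$ satisfies $[\Gamma\varphi,\Gamma\varphi]\ge z_-^2[\varphi,\varphi]$. Jensen's inequality for the spectral measure gives

$$
\langle\chi,\Gamma^t\varphi\rangle=[\varphi,\Gamma^t\varphi]\ge cz_-^t.
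$$

Start from the product of the laws $\nu_j=(1+J^{-\kappa}\chi_j)\pi_j$. By (7), the starting point lies in $\mathcal X_J$ w.h.p. Here $w_J=1$, so $t_0=t_1=0$, and $\Delta,X\le CJ^{-\kappa}$. By independence,

$$
\eta_0(\Gamma^t\varphi)=J^{-\kappa}\big\{\langle\chi,\Gamma^t\varphi\rangle+O(z_+^tJ^{-1/4})\big\}+O_P(J^{-1/2}).
$$

Lemma 8 with $z=z_+$ now shows that w.h.p.

$$
\eta_t(\varphi)\ge J^{-\kappa}z_-^t\,(c-CJ^{-\kappa/8})-O_P(J^{-1/2})\ge c'J^{-1/2+\kappa}.
$$

Under $\pi_J$, given $\psi$, the same average has mean $O(|u|)$ and variance $O(1/J)$. By (12) it is $O_P(J^{-1/2})$. Hence the distance at time $t$ tends to one from some starting points in $\mathcal X_J$. Letting $z_\pm\to\rho$ and then $\kappa\to0$ gives the lower bound $1/(2\log(1/\rho))$. ∎

### B.4 Proof of Theorem 3

Part (a) follows from Lemma 5, with one extra iteration to pass from $K_J$ to $P_J$.

For (b), write $\eta(\varphi)=\operatorname{avg}_j\varphi(Y_j,\theta_j)$. We write $F\approx F'$ if $\mathrm{Var}_{\pi_J}(F-F')=o(1/J)$. For $\varphi,\varphi'\in\mathcal H$ bounded by a multiple of a power of $V$, we claim that

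$$
J\,\mathrm{Cov}(\eta(\varphi),\eta(\varphi'))\to[\varphi,\varphi'],\qquad\mathbb E(\psi\mid\boldsymbol\theta)\approx\mathcal I_c^{-1}\eta(\tilde T),\qquad K_J\eta(\varphi)\approx\eta(\Gamma\varphi).\tag{25}
$$

For the first claim, condition on $\psi$. By (8), the conditional covariance is $J^{-1}\{\langle\varphi,\varphi'\rangle+O(|u|)+o(1)\}$. The conditional mean of $\eta(\varphi)$ is $u^\top\{\langle\tilde T,\varphi\rangle+o(1)\}+O(|u|^2)$. The claim follows from (12).

For the second, Laplace's method gives $\mathbb E(\psi\mid\boldsymbol\theta)=\mathsf M(\bar T)+o(J^{-1/2})$, uniformly for $\bar T$ near $\nabla A(\psi^*)$. Elsewhere the error is $O(J^{-1/2})$, by Lemma 1. Conditioning on $\psi$ shows that $\mathbb E|\bar T-\nabla A(\psi^*)|^4=O(J^{-2})$, so (10) gives the claim.

For the third, note that

$$
K_J\eta(\varphi)=\eta(P\varphi)+\mathbb E\big[\eta((P^\psi-P)\varphi)\mid\boldsymbol\theta\big].
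$$

Given $\psi$, the variable $\eta((P^\psi-P)\varphi)$ has variance $O(|u|^2/J)$. By (8) and (9), its mean is $u^\top\{\langle\tilde T,(I-P)\varphi\rangle+o(1)\}+O(|u|^2)$. It therefore equals $u^\top\langle\tilde T,(I-P)\varphi\rangle$ up to $o(J^{-1/2})$ in $L^2$, and the second claim completes the proof of (25).

Let $F=\mathbb E(v^\top\psi\mid\boldsymbol\theta)$ and $\varphi=v^\top\mathcal I_c^{-1}\tilde T$. In stationarity, for fixed $t\ge1$, (25) gives

$$
c_{J,t}:=J\,\mathrm{Cov}(v^\top\psi_0,v^\top\psi_t)=J\,\mathrm{Cov}(F,K_J^{t-1}F)\to[\varphi,\Gamma^{t-1}\varphi].
$$

Since $(I-S)^{-1}\varphi=v^\top\mathcal I^{-1}\tilde T$, these limits sum to

$$
[\varphi,(I-\Gamma)^{-1}\varphi]=v^\top\mathcal I^{-1}\mathcal R(1)\,\mathcal I^{-1}v.
$$

By (12), $J\,\mathrm{Var}(v^\top\psi)\to v^\top\mathcal I^{-1}v$. It remains to exchange the limit and the sum.

The coupling in Lemma 5 and the boundedness of $\Psi$ give $|c_{J,t}|\le Cz^t+CJte^{-c_1J}$ for some $c_1>0$. This controls the lags $t\le e^{c_1J/3}$. For larger lags it suffices to prove that $1-\|K_J\|\ge e^{-o(J)}$, which we do by an argument of the type used in [10].

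Every superlevel set of $L$ in $\Psi$ is connected, since otherwise there would be two local maxima, contradicting (B2). Given $\kappa>0$, cover $\Psi$ by finitely many non-empty sets $O_i$, each the intersection of $\Psi$ with an open ball, on which $L$ oscillates by at most $\kappa$. Let $\psi^*\in O_1$. By connectedness, each $O_i$ is joined to $O_1$ by a chain of overlapping sets of the cover, on whose union $U_i$ we have $L\ge\sup_{O_i}L-2\kappa$.

Apply the Poincaré inequality for Lebesgue measure on each convex set of the chain. For smooth $F(\psi)$, with Lebesgue mean $\bar F$ on $O_1$, this gives

$$
\int_{O_i}(F-\bar F)^2\,d\psi\le C_\kappa\int_{U_i}|\nabla F|^2\,d\psi.
$$

Inserting the weight $p_0e^{JL_J}$ and summing over $i$ yields $\mathrm{Var}_{\pi_J}(F)\le C_\kappa e^{3\kappa J}\pi_J(|\nabla F|^2)$.

On all of $\Psi$ the local kernels have norm at most $\beta$, and the score has covariance $O(J)$. Theorem 1 therefore gives $1-\|K_J\|\ge c_\kappa e^{-3\kappa J}/J$. Since $\kappa$ is arbitrary, the proof is complete. ∎

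### B.5 Proof of Proposition 2

Let $\Omega=\mathrm{diag}(\tau_i)$, let $\Omega_*$ be its value at $\psi^*$, and put $|x|_*^2=x^\top\Omega_*x$. The density of $\pi^{\psi,y}$ is proportional to $e^{-U}$, where $U(x)-x^\top\Omega x/2$ is uniformly Lipschitz. It is therefore at most $Ce^{-c|x|^2}$, and uniformly bounded below on bounded sets. This gives (C1).

If $\phi_\sigma$ is the $N(0,\sigma^2I)$ density, then $N^{\psi,y}(x,\cdot)$ has density

$$
\frac{\phi_\sigma(x'-x)\,\pi^{\psi,y}(x')}{\max\{\pi^{\psi,y}(x),\pi^{\psi,y}(x')\}},
$$

which gives the two-sided bound in (C2).

Let $\alpha(x,w)=\min\{1,e^{U(x)-U(x+w)}\}$ be the probability of accepting an increment $w$. It is continuous in $x$. Since $U(x+w)+U(x-w)-2U(x)\le C(1+|w|^2)$, one of $\alpha(x,\pm w)$ is at least $e^{-C(1+|w|^2)}$. So $\bar r<1$. Moreover, $\alpha$ is Lipschitz in $\psi$ with constant

$$
|T(x+w)-T(x)|\le C(1+|x|)(1+|w|^2).
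$$

This gives (C4), and also the uniform convergence in (C2) for $x$ in bounded sets.

The tails are handled as in [11]. Take any sequence with $|x|\to\infty$, $x/|x|_*\to e$ and $\Omega\to\Omega_\infty$, with $y$ and the means arbitrary. For almost every $w$,

$$
\alpha(x,w)\to\mathbb 1\{w^\top\Omega_\infty e<0\},\qquad|x+w|_*-|x|_*\to w^\top\Omega_*e.
$$

By dominated convergence and compactness, $r^{\psi,y}(x)\to1/2$ uniformly as $|x|\to\infty$. This completes (C2). Similarly, with $w\sim N(0,\sigma^2I)$,

$$
\frac{P^{\psi,y}V}{V}(x)-1\to\mathbb E\big[\mathbb 1\{w^\top\Omega_\infty e<0\}(e^{\beta_0w^\top\Omega_*e}-1)\big]=-\frac{\beta_0\sigma}{\sqrt{2\pi}}\,\frac{e^\top\Omega_\infty\Omega_*e}{|\Omega_\infty e|}+O(\beta_0^2).
$$

The matrices are diagonal and positive, so the limit is uniformly negative for small $\beta_0$. This gives the first part of (C3).

If $\Omega_\infty=\Omega_*$, then

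$$
\frac{N^{\psi,y}V^k}{V^k}(x)\to\mathbb E\big[\mathbb 1\{w^\top\Omega_*e<0\}\,e^{k\beta_0w^\top\Omega_*e}\big]\le\frac Ck.
$$

So $N^{\psi,y}V^k\le(2C/k)V^k$ for $|x|$ large and $\psi$ in a neighbourhood of $\psi^*$, both depending on $k$. Since $N^{\psi,y}V^k\le C_kV^k$ everywhere, the second part of (C3) follows. ∎

### B.6 Proof of Corollary 1

Proposition 2 gives (C1)–(C4), and the Gaussian tail bound in its proof gives (7). It remains to check (B2) and (B3). Here $\psi^*$ denotes the true parameter, which maximises $L$.

We first note that for a non-zero polynomial $q$ of degree at most two, there is a polynomial in $e^\theta$ of degree at most two with the same sign as $q(\theta)$ almost everywhere. Since $m\ge2$, dividing it by $(1+e^\theta)^m$ gives a linear combination of the functions $f(y\mid\cdot)$. Consequently,

$$
\text{an integrable function with the sign of }q\text{ is not orthogonal to every }f(y\mid\cdot).\tag{26}
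$$

The matrix $\mathcal I$ is the Fisher information of $g$. If $\mathcal Iv=0$, then $v^\top(T-\nabla A(\psi^*))\,p(\cdot\mid\psi^*)$ is orthogonal to every $f(y\mid\cdot)$. By (26), $v=0$. This proves (B3).

For (B2), fix $\psi\ne\psi^*$ and put

$$
c_y=g(y\mid\psi^*)-g(y\mid\psi),\qquad H(\theta)=\sum_yf(y\mid\theta)\frac{c_y}{g(y\mid\psi)}.
$$

The difference $p(\cdot\mid\psi^*)-p(\cdot\mid\psi)$ has the sign of a non-zero polynomial of degree at most two, whose quadratic coefficient is $(\tau-\tau^*)/2$. By (26), $(c_y)\ne0$. So $H$ is a non-zero analytic function. Writing $p=p(\cdot\mid\psi)$, differentiation gives

$$
\int Hp=0,\qquad\partial_\mu L=\tau\int(\theta-\mu)Hp,\qquad\partial_\tau L=-\tfrac12\int(\theta-\mu)^2Hp.
$$

We use the variation diminishing property of the kernel $e^{y\theta}$ [13, Chapter 5]. Integrating against it, in either variable, cannot increase the number of sign changes, and it preserves their order if their number is unchanged. Applying this twice shows that $H$ has at most two sign changes. If it has two, then either $\tau>\tau^*$ and its signs are $(+,-,+)$, or $\tau<\tau^*$ and they are $(-,+,-)$.

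Suppose that $\partial_\mu L=0$. Then $Hp$ is orthogonal to all affine functions, so $H$ has exactly two sign changes, say at $\theta'$ and $\theta''$. Moreover,

$$
\partial_\tau L=-\tfrac12\int(\theta-\theta')(\theta-\theta'')Hp.
$$

This is non-zero and has the sign of $\tau^*-\tau$. Moving $\tau$ towards $\tau^*$ stays in the box and increases $L$, so $\psi$ is not stationary.

If $\partial_\mu L\ne0$, then $\psi$ can be stationary only if $\mu=\pm\bar\mu$ and $\partial_\mu L$ points out of the box. Integration by parts gives

$$
\partial_\mu L=\mathbb E_Q\Big[Y-m\int\frac{e^\theta}{1+e^\theta}\,\pi^{\psi,Y}(d\theta)\Big].
$$

Since $\log f(y\mid\cdot)$ is $m$-Lipschitz, $\theta-\mu$ is tight under $\pi^{\psi,y}$, uniformly in $\mu$, $y$ and $\tau\in[\tau_-,\tau_+]$. So, uniformly in $\tau$, the derivative tends to $\mathbb E_QY-m<0$ as $\mu\to\infty$ and to $\mathbb E_QY>0$ as $\mu\to-\infty$. For large $\bar\mu$ it points into the box on both faces. Hence $\psi^*$ is the only stationary point. ∎
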